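# A sharp Lipschitz threshold for resolvent methods for skew-symmetric mixed quasi variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We study mixed quasi variational inequalities with a monotone operator and a continuous skew-symmetric bifunction that is convex in its first argument. Resolvent methods freeze the second argument, and the classical theory asks the resulting fixed-point map to be a contraction. We show that any Lipschitz constant λ < 2 suffices. An implicit iteration whose subproblems are contractions converges weakly whenever a solution exists. For a strongly monotone operator it reaches accuracy ε with O(log²(1/ε)) resolvent evaluations. No method can improve the constant 2. For the identity operator and bifunctions that are 1-Lipschitz in the first argument, the worst-case number of evaluations over all dimensions is Ω(ε^{-2/3}) at λ = 2 and Θ(ε^{-2}) for every λ > 2. This holds even for randomized methods that see entire sections of the bifunction. If skew-symmetry holds along cycles of length m, the threshold for deterministic, dimension-free bounds in terms of the initial gap is exactly m, again for the identity operator.

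**Keywords** Mixed quasi variational inequalities · Skew-symmetric bifunctions · Implicit methods · Resolvent operator · Oracle complexity

**Mathematics Subject Classification** 49J40 · 65K15 · 90C60

## 1 Introduction

Mixed quasi variational inequalities contain a nonsmooth term $\varphi(v,u)$ that depends on the unknown solution. The operation available in practice is to freeze $u$ and evaluate the resolvent of the convex function $\varphi(\cdot,u)$. This turns the problem into a fixed-point equation $u=R(u)$. The classical convergence theorems make $R$ a contraction. To do so, they assume that the operator is strongly monotone and that the resolvent depends on the frozen argument with a small Lipschitz constant [14]. For nonsmooth $\varphi$, reducing the step size need not reduce this constant.

Skew-symmetry [1,14] is the natural candidate to replace the smallness assumption. Bnouhachem and Noor [4] used it to extend the inexact implicit method of He [8] to this class of problems. Their estimates, however, are valid for the *implicit* resolvent, whose evaluation is itself a mixed quasi variational inequality. With the frozen resolvent their iteration can diverge (Sect. 7). It therefore remains to find out how much of the smallness assumption skew-symmetry can remove.

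In this paper we show that it doubles the admissible Lipschitz constant $\lambda$ of $R$, and that it does no more. For $\lambda<2$ we give an implicit method that needs neither smoothness of $\varphi$ nor strong monotonicity. For $\lambda\ge2$ we prove polynomial lower bounds for all methods. Take the identity operator and a bifunction that is 1-Lipschitz in its first argument. The worst-case number of evaluations, over all dimensions, needed to come within distance $\varepsilon$ of the solution is as follows.

| Lipschitz constant of $R$ | Evaluations | Source |
|---|---|---|
| $\lambda<1$ | $O(\log(1/\varepsilon))$ | Banach's theorem |
| $1\le\lambda<2$ | $O(\log^2(1/\varepsilon))$ | Theorem 4.2 |
| $\lambda=2$ | $\Omega(\varepsilon^{-2/3})$ | Theorem 5.1 |
| $\lambda>2$ | $\Theta(\varepsilon^{-2})$ | Theorems 5.1 and 5.2 |

The order $\varepsilon^{-2}$ is attainable with no assumption on $R$. Above 2, Lipschitz continuity of $R$ therefore gives no improvement in the order. Section 6 treats longer cycles and resolvents that are Lipschitz uniformly in their input.

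## 2 Preliminaries

Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$. Given $T:K\to H$ and $\varphi:K\times K\to\mathbb R$, we seek $u^*\in K$ such that

$$\langle Tu^*,v-u^*\rangle+\varphi(v,u^*)-\varphi(u^*,u^*)\ge0,\qquad\forall v\in K.\tag{2.1}$$

The general problem of [4], which contains a homeomorphism $g$, takes this form in the variable $g(u)$, with the operator $T\circ g^{-1}$.

**Definition 2.1** The bifunction $\varphi$ is *skew-symmetric* if
$$\varphi(u,u)-\varphi(u,v)-\varphi(v,u)+\varphi(v,v)\ge0,\qquad\forall u,v\in K.$$

**Definition 2.2** For $\rho>0$, the *frozen resolvent*, the fixed-point map and the residual are
$$J^\rho_{\varphi(u)}[z]=\arg\min_{v\in K}\{\rho\varphi(v,u)+\tfrac12\|v-z\|^2\},$$
$$R(u)=J^\rho_{\varphi(u)}[u-\rho Tu],\qquad r(u)=u-R(u).$$

The frozen resolvent is nonexpansive in $z$, and the solutions of (2.1) are the fixed points of $R$. We refer to [2] for standard facts on resolvents.

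**Assumptions:**

- $\varphi$ is continuous, skew-symmetric and convex in its first argument.
- $T$ is continuous, and $\langle Tu-Tv,u-v\rangle\ge\mu\|u-v\|^2$ for some $\mu\ge0$.
- Problem (2.1) has a solution $u^*$.

The convergence results also use one of the following two conditions.

**(A)** The map $R$ is Lipschitz with constant $\lambda$.

**(B)** The operator $T$ is Lipschitz with constant $\beta$, and for some $\sigma>0$,
$$\|J^\sigma_{\varphi(u)}[z]-J^\sigma_{\varphi(v)}[z]\|\le\nu\|u-v\|,\qquad\forall u,v\in K,\ z\in H.\tag{2.2}$$
In this case we put $\lambda=\nu+\sigma\beta$.

Inequality (2.2) is the customary hypothesis [14]. For example, $\varphi(v,u)=\|v+\nu u\|$ on $K=H$ is skew-symmetric, and its best constant in (2.2) is $\nu$ for every $\sigma$.

By the *model problem* we mean (2.1) with $T=I$, $\rho=1$ and $0\in K$, so that $R(u)=J^1_{\varphi(u)}[0]$. It has a unique solution [3,6]. Solving it amounts to one evaluation of the implicit resolvent.

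## 3 Basic results

Put
$$F(u,v)=\rho[\langle Tu,v-u\rangle+\varphi(v,u)-\varphi(u,u)].$$
Then $F(u,\cdot)$ is convex, $F(u,u)=0$, and
$$F(u,v)+F(v,u)\le-\rho\mu\|u-v\|^2.\tag{3.1}$$
The point $R(u)$ minimizes $F(u,v)+\frac12\|v-u\|^2$ over $v\in K$. We write the minimum as $-G(u)$ and call $G$ the *gap*. Thus
$$G(u)=\omega(u)+\tfrac12\|r(u)\|^2,\qquad\text{where}\quad\omega(u)=-F(u,R(u))-\|r(u)\|^2.$$

**Lemma 3.1** *For all $u,x\in K$ we have $\omega(u)\ge0$ and*
$$F(u,x)\ge\langle r(u),x-u\rangle-\omega(u),\tag{3.2}$$
$$\langle r(u),u-u^*\rangle\ge\rho\mu\|u-u^*\|^2-\omega(u).\tag{3.3}$$
*For the model problem, $\|u-u^*\|^2\le2G(u)$. If moreover $\varphi(\cdot,0)$ is $L$-Lipschitz, then $G(0)\le L^2/2$.*

*Proof* The optimality condition for $R(u)$ is $F(u,x)\ge F(u,R(u))+\langle r(u),x-R(u)\rangle$, which is (3.2). Taking $x=u$ gives $\omega(u)\ge0$. Taking $x=u^*$, and using (3.1) and $F(u^*,u)\ge0$, gives (3.3). For the model problem $\rho\mu=1$, so the distance bound follows from (3.3) and Young's inequality. Finally, $G(0)\le\sup_v(L\|v\|-\frac12\|v\|^2)\le L^2/2$. □

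For $\theta\in(0,1)$ and $t=\theta/(1-\theta)$, consider the implicit step
$$w=(1-\theta)u+\theta R(w),\qquad\text{equivalently}\qquad w=u-t\,r(w).\tag{3.4}$$

**Lemma 3.2** *Suppose that $\kappa:=\theta\lambda<1$. In case (A) put*
$$S(w,u)=(1-\theta)u+\theta R(w).$$
*In case (B) take $\rho=(1-\theta)\sigma$ and put*
$$S(w,u)=(1-\theta)u+\theta J^\sigma_{\varphi(w)}[u-\sigma Tw].$$
*Then $S$ maps $K\times K$ into $K$, and*
$$\|S(w,u)-S(w',u')\|\le\kappa\|w-w'\|+\|u-u'\|.\tag{3.5}$$
*The unique fixed point of $S(\cdot,u)$ satisfies (3.4).*

*Proof* Only the last assertion in case (B) needs an argument. Write the fixed point as $w=(1-\theta)u+\theta v$, where $u-v\in\sigma(Tw+\partial\varphi(\cdot,w)(v))$ and $\varphi(\cdot,w)$ is extended by $+\infty$ outside $K$. Multiplying by $1-\theta$ gives $w-v\in\rho(Tw+\partial\varphi(\cdot,w)(v))$. Hence $v=R(w)$. □

**Lemma 3.3** *Let $V(u)=\omega(u)+\frac t2\|r(u)\|^2$. If $u,w\in K$ satisfy (3.4), then*
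$$V(w)+(t-1)\,\omega(w)\le V(u).\tag{3.6}$$

*Proof* Convexity of $F(w,\cdot)$ gives $0\le(1-\theta)F(w,u)+\theta F(w,R(w))$. Combining this with (3.1) and (3.2), we obtain
$$t\big(\omega(w)+\|r(w)\|^2\big)\le F(w,u)\le-F(u,w)\le\omega(u)+t\langle r(u),r(w)\rangle.$$
Now use $2\langle r(u),r(w)\rangle\le\|r(u)\|^2+\|r(w)\|^2$. □

These two lemmas explain the constant 2. The step is a contraction problem when $\theta<1/\lambda$, and it dissipates $\omega$ when $\theta>1/2$.

## 4 Inexact implicit method and convergence analysis

Assume (A) or (B) with $\lambda<2$. The method is as follows.

**Step 0.** Choose $\theta\in(\frac12,1)$ with $\kappa=\theta\lambda<1$, and a positive integer $C$ with $\kappa^C\le(1-\kappa)/4$. Choose the number $M$ of outer steps and $\hat u^0=u^0\in K$. Set $k=0$.

**Step 1.** Set $w=\hat u^k$.

**Step 2.** Perform the update $w:=S(w,\hat u^k)$ exactly $CM$ times.

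**Step 3.** Set $\hat u^{k+1}=w$ and $k:=k+1$. If $k=M$, stop. Otherwise go to Step 1.

The method evaluates $CM^2$ frozen resolvents. We first analyze the *exact sequence* $\{u^k\}$, defined by $u^{k+1}=S(u^{k+1},u^k)$. We write $r_k,\omega_k,V_k$ for the values at $u^k$, and set
$$D_k=\|u^k-u^*\|^2,\qquad W_k=D_k+\frac{4t}{t-1}V_k.$$

**Theorem 4.1** *Assume (A) or (B) with $\lambda<2$. The exact sequence converges weakly to a solution of (2.1), and*
$$\|r(u^k)\|^2\le\frac{W_0}{t^2k},\qquad k\ge1.$$
*If $\mu>0$, then*
$$\|u^k-u^*\|^2\le\big(1+\min\{2t\rho\mu,\tfrac{t-1}2\}\big)^{-k}W_0.$$

*Proof* Since $u^k=u^{k+1}+tr_{k+1}$, inequality (3.3) gives
$$D_k\ge(1+2t\rho\mu)D_{k+1}-2t\omega_{k+1}+t^2\|r_{k+1}\|^2.$$
Adding $4t/(t-1)$ times (3.6), we get
$$W_{k+1}+2t\rho\mu D_{k+1}+2tV_{k+1}\le W_k.\tag{4.1}$$
This proves the linear rate. By (3.6) the sequence $V_k$ is nonincreasing, so summing (4.1) gives $2tkV_k\le W_0$. This proves the residual bound, and it shows that $\omega_k\to0$.

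For every solution $u^*$ the sequence $W_k$ converges, and hence so does $D_k$. Let $\bar u$ be a weak cluster point of $\{u^k\}$. For $x\in K$,
$$F(x,u^k)\le-F(u^k,x)\le\omega_k+\langle r_k,u^k-x\rangle\to0.$$
Weak lower semicontinuity gives $F(x,\bar u)\le0$. For $v\in K$ and $x_s=\bar u+s(v-\bar u)$ with $0<s<1$, convexity now yields $0=F(x_s,x_s)\le sF(x_s,v)$. Letting $s\to0$, we find that $\bar u$ solves (2.1). Opial's lemma [2] completes the proof. □

The next lemma compares the two sequences. It needs no modulus of continuity for $\varphi$, and it does not use $\theta>\frac12$.

**Lemma 4.1** *If $\|u^{k+1}-u^k\|\le A$ for all $k$, then $\|\hat u^M-u^M\|\le2^{-M}A$.*

*Proof* Let $\xi_k=\|\hat u^k-u^k\|$ and $q=CM$. Applying (3.5) $q$ times gives
$$\xi_{k+1}\le\kappa^q(\xi_k+A)+(1+\dots+\kappa^{q-1})\xi_k\le\frac{\xi_k}{1-\kappa}+\kappa^qA.$$
Since $\xi_0=0$, we have $\xi_M\le M(1-\kappa)^{-M}\kappa^{CM}A\le M4^{-M}A\le2^{-M}A$. □

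**Theorem 4.2** *Assume (A) or (B) with $\lambda<2$, and let $\mu>0$. For $0<\varepsilon<\frac12$, the method finds a point within distance $\varepsilon\sqrt{W_0}$ of $u^*$ with $O(\log^2(1/\varepsilon))$ frozen resolvent evaluations. The implied constant depends only on $\lambda$, $\theta$ and $\rho\mu$.*

*Proof* By (4.1), $\|u^{k+1}-u^k\|^2=t^2\|r_{k+1}\|^2\le W_0$. Apply Theorem 4.1 and Lemma 4.1 with the least admissible $C$ and with $M=O(\log(1/\varepsilon))$. □

*Remark 4.1* For the model problem, Lemma 3.1 gives $W_0=O(G(u^0))$. If $u^0=0$ and $\varphi(\cdot,0)$ is $L$-Lipschitz, then $W_0=O(L^2)$.

*Remark 4.2* Suppose that (2.2) holds with one constant $\nu<2$ for all small $\sigma$. Then (B) holds with $\lambda<2$ for every Lipschitz monotone operator $T$.

## 5 Sharpness of the constant two

We now allow much stronger information. A *section method* knows $K$ and makes adaptive queries $u\in K$. For each query it receives the entire function $\varphi(\cdot,u)$. One query thus determines $J^\rho_{\varphi(u)}[z]$ for all $z$ and $\rho$. All other computation is free.

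**Theorem 5.1** *Let $2\le\lambda\le3$, $L>0$, $N\ge1$ and $d\ge10^4N^5$. There is a simplex $K\subset\mathbb R^d$ with the following property. For every randomized section method with $N$ queries, there is a model problem on $K$, satisfying the Assumptions, such that:*

- *every $\varphi(\cdot,u)$ is $L$-Lipschitz, and $R$ is $\lambda$-Lipschitz;*
- *with probability at least $3/4$, the output $\hat u$ satisfies*
$$\|\hat u-u^*\|\ge\frac{L}{768\sqrt N}\Big(\lambda-2+\frac1N\Big).$$

For $\lambda>3$, the instance with $\lambda=3$ applies. The substitution $\varphi\mapsto s^2\varphi(\cdot/s,\cdot/s)$, $K\mapsto sK$ multiplies $L$ and all distances by $s$ and preserves $\lambda$. It therefore suffices to treat one value of $L$.

**The construction.** Set
$$n=2N,\quad\zeta=\frac1{32n},\quad\eta=\frac\zeta{2n},\quad\gamma=\frac1{16n}+\frac{\lambda-2}{48},\quad\Lambda=\frac{2n}\gamma,$$
and let $K=\{u\in\mathbb R^d:u\ge0,\ \sum_iu_i\le n\}$. Fix distinct indices $i_1,\dots,i_n$, and write $x_j=x_j(u)=u_{i_j}$. A vector indexed by $j$ is identified with a vector of $\mathbb R^d$ supported on these indices. For $1\le j\le n$ put
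$$\delta_j=2\eta(n+1-j)\in[2\eta,\zeta],\qquad b_j=1-\zeta+\delta_j\le1.$$
Define the following functions of $u$:
$$s_0=\tfrac12,\qquad s_j=x_j-\delta_j,\qquad y_j=\min_{0\le l\le j}s_l,$$
$$p_j=y_{j-1}-y_j,\qquad P=\sum_jp_j=\tfrac12-y_n,\qquad B_j=\min\{b_j,\lambda s_{j-1}^+\}.$$
Note that $p_j\ge0$, and that $p_j>0$ implies $s_j=y_j$. The map $B:K\to K$ is $\lambda$-Lipschitz, and $B(b)=b$.

Let $c_1=b_1$, and let $c_j(u)=b_j\min\{1,(x_{j-1}/\eta-1)^+\}$ for $j>1$. Put
$$\Delta(v)=\max_j(b_j-x_j(v))^+,\qquad\Delta_u(v)=\max_j(c_j(u)-x_j(v))^+.$$
Then $\Delta_u\le\Delta$. If $j>1$ maximizes $b_j-x_j(u)$, then $x_{j-1}\ge x_j+2\eta$, so $c_j(u)=b_j$. Hence $\Delta_u(u)=\Delta(u)$. The bifunction is
$$\varphi(v,u)=\max\Big\{n\Delta_u(v)-\Lambda\langle p(u),v-u\rangle,\ \ \langle B(u),B(u)-v\rangle-\frac\Lambda2P(u)^2\Big\}.\tag{5.1}$$
It is continuous. Since $\|p\|\le P\le1$, it is convex and Lipschitz in $v$ with constant $L=2\Lambda$.

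**Lemma 5.1** *The bifunction (5.1) is skew-symmetric.*

*Proof* Put $A(u,v)=-\Lambda\langle p(u),v-u\rangle$ and $z_j=y_j(v)-y_j(u)$, so that $z_0=0$. If $p_j(u)>0$, then $x_j(v)-x_j(u)\ge z_j$. Using this and the symmetric statement, we get
$$A(u,v)+A(v,u)\le-\Lambda\sum_j(z_j-z_{j-1})z_j\le0.\tag{5.2}$$
If $p_j(v)>0$, then $x_j(v)-x_j(u)\le y_j(v)-y_n(u)$. Therefore
$$A(v,u)\le\Lambda\int_{y_n(v)}^{1/2}(x-y_n(u))\,dx\le\frac\Lambda2P(u)^2.\tag{5.3}$$
Since $0\le B_j\le b_j\le1$, we have $\langle B(u),B(u)-v\rangle\le n\Delta(v)$. It follows that $\varphi(u,u)=n\Delta(u)$ and
$$\varphi(v,u)\le n\Delta(v)+\max\{A(u,v),-\tfrac\Lambda2P(u)^2\}.$$
Add the same inequality with $u$ and $v$ interchanged. By (5.2) and (5.3), the two maxima have a nonpositive sum. □

The next lemma is where $\lambda\ge2$ is essential.

**Lemma 5.2** *For the model problem with bifunction (5.1), we have $R=B$. In particular, $u^*=b$.*

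*Proof* Fix $u$, and write $y=y_n\ge-\zeta$. The function $h(x)=\min\{1,\lambda x^+\}$ is nondecreasing, and $h(x)\ge2x$ for $x\le\frac12$. If $p_j>0$, then $B_j-x_j\ge h(y_{j-1})-y_j-\zeta$. Summing over $j$, we obtain
$$\begin{aligned}\langle p,B-u\rangle&\ge\int_y^{1/2}(h(x)-x)\,dx+\frac12\sum_jp_j^2-\zeta P\\&\ge\frac{P^2}2+P(y-\zeta)+\frac{P^2}{2n}+\int_y^{1/2}(h(x)-2x)\,dx.\end{aligned}$$

We claim that the last three terms sum to at least $\gamma P$. If $y\ge\frac14$, this holds because $\frac14-\zeta\ge\gamma$. If $y<\frac14$, then $\frac14<P<1$, and the three terms are at least
$$-\frac P{16n},\qquad\frac P{8n},\qquad\int_{1/4}^{1/3}(\lambda-2)x\,dx\ge\frac{\lambda-2}{48}P,$$
respectively. This proves the claim. Hence $\Lambda\langle p,B-u\rangle\ge\frac\Lambda2P^2+2nP$.

If $B_j<b_j$, then $B_j=\lambda s_{j-1}^+\ge2y$. Thus $\Delta(B)\le1-2y=2P$. Consequently, at $v=B$ the maximum in (5.1) is attained by its second entry. That entry is affine in $v$ with gradient $-B$. So $B$ minimizes $\varphi(v,u)+\frac12\|v\|^2$. □

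*Proof of Theorem 5.1* Suppose that
$$x_j(u)\le\eta\qquad\text{for all }j\ge k.\tag{5.4}$$
For $j>k$ we then have $s_j\ge2\eta-\delta_k>s_k$ and $s_{j-1}<0$. Hence $p_j=B_j=c_j=0$. Since $v\ge0$ on $K$, all terms with $j>k$ may be deleted from (5.1). The section $\varphi(\cdot,u)$ is then determined by $u$ and $i_1,\dots,i_k$.

Choose the distinct indices uniformly at random. Consider an auxiliary run in which the $k$th query is always answered by (5.1) with the terms $j>k$ deleted. Regard the output as query $N+1$. We may assume that it lies in $K$, since projection onto $K$ does not increase the error.

In this run, query $k$ depends only on the random seed and on $i_1,\dots,i_{k-1}$. It has at most $n/\eta$ coordinates larger than $\eta$. The probability that (5.4) fails at query $k$ for some $k\le N+1$ is therefore at most
$$(N+1)\,n\,\frac{n/\eta}{d-n}\le\frac{64n^5}{d-n}\le\frac14.$$
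Outside this event, induction shows that the auxiliary run is the true run. The output then has $x_j\le\eta$ for $N<j\le2N$, whereas $b_j\ge1-\zeta$. Hence
$$\|\hat u-b\|\ge\frac{\sqrt N}2=\frac{L\gamma}{16\sqrt N}\ge\frac L{768\sqrt N}\Big(\lambda-2+\frac1N\Big).$$
By averaging, some fixed choice of the indices has the required property. □

For $\lambda>2$, a standard method of subgradient type matches this bound. We include the short proof.

**Theorem 5.2** *Consider a model problem in which every $\varphi(\cdot,u)$ is $L$-Lipschitz. Let $u^1=0$ and $u^{k+1}=J^{1/(k+1)}_{\varphi(u^k)}[\frac k{k+1}u^k]$. Then $\|u^{N+1}-u^*\|^2\le8L^2/N$.*

*Proof* Test the optimality condition for $u^{k+1}$ at $u^*$, and add (2.1) with $v=u^{k+1}$. With $s=\|u^{k+1}-u^k\|$, this gives
$$\begin{aligned}D_{k+1}+\tfrac k2(D_{k+1}-D_k+s^2)&\le\varphi(u^*,u^k)-\varphi(u^{k+1},u^k)+\varphi(u^{k+1},u^*)-\varphi(u^*,u^*)\\&\le2Ls,\end{aligned}$$
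where the last step uses skew-symmetry. Since $2Ls-ks^2/2\le2L^2/k$, we obtain
$$(k+1)(k+2)D_{k+1}\le k(k+1)D_k+8L^2.$$
Sum over $k$ and use $D_1\le L^2$. □

## 6 Longer cycles and uniformly Lipschitz resolvents

This section concerns the model problem.

**Definition 6.1** For $m\ge2$, the bifunction $\varphi$ is *skew-symmetric of order $m$* if
$$\sum_{i=1}^m[\varphi(u_{i+1},u_i)-\varphi(u_i,u_i)]\le0$$
for all $u_1,\dots,u_m\in K$, where $u_{m+1}=u_1$.

Order 2 is Definition 2.1, and each order implies the lower ones.

**Theorem 6.1** *Let $\varphi$ be skew-symmetric of order $m$, and let $R$ be $\lambda$-Lipschitz with $\lambda<m$. Run the method of Sect. 4 on the model problem with $\theta\in(1/m,1)$ and $\theta\lambda<1$. For $0<\varepsilon<\frac12$, it finds a point within distance $\varepsilon\sqrt{G(u^0)}$ of $u^*$ with $O(\log^2(1/\varepsilon))$ evaluations. The implied constant depends only on $m$, $\lambda$ and $\theta$.*

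*Proof* The function
$$f(u,v)=\varphi(v,u)-\varphi(u,u)+\tfrac12\|v\|^2-\tfrac12\|u\|^2$$
has nonpositive sums along cycles of length $m$. Also $f(u,v)\ge f(u,R(u))=-G(u)$. For the exact sequence, convexity and (3.4) give $f(u^{k+1},u^k)\ge tG(u^{k+1})$. The cycle $u^k,u^{k+m-1},u^{k+m-2},\dots,u^{k+1}$ then yields
$$t\sum_{i=1}^{m-1}G(u^{k+i})\le G(u^k).$$
Put $q=1/(t(m-1))$, which is less than 1. Each of these $m-1$ gaps is at most $(m-1)G(u^k)$, and one of them is at most $qG(u^k)$. Therefore
$$G(u^k)\le(m-1)q^{\lfloor k/(m-1)\rfloor}G(u^0).$$
Since $\|u^{k+1}-u^k\|^2\le2t^2G(u^{k+1})$, Lemmas 3.1 and 4.1 finish the proof. □

**Theorem 6.2** *Let $H=\ell_2$ and $m\ge2$. Consider model problems with $G(0)\le1$ that satisfy the Assumptions, are skew-symmetric of order $m$, and belong to one of the following classes.*

(a) *$K$ is the nonnegative cone, and $R$ is $\lambda$-Lipschitz for a given $\lambda>m$.*

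(b) *$K=H$, and (2.2) holds with $\nu=4m-1$ for every $\sigma>0$.*

*For each class there is $c>0$ with the following property. For every $N$, every deterministic section method with $N$ queries has error at least $c$ on some problem of the class.*

Both parts use one construction. Fix $n$ distinct coordinates $x_j=u_{i_j}$. For $u\ge0$ put
$$y(u)=\min\{2^n,\min_j(x_j+2^{j-1})\},\qquad a_j(Z)=(Z-2^{j-1})^+.$$
The function $y$ is concave and 1-Lipschitz, with values in $[1,2^n]$. For $Z\in[1,2^n]$, we have $y(u)\ge Z$ if and only if $u\ge a(Z)$.

**Lemma 6.1** *Let $1<C<C'$. There is a continuous function $Y$ on the nonnegative cone, with values in $[1,2^n]$, such that:*

(i) *$Y(u)\ge\min\{2^n,Cy(u)\}$;*

(ii) *the map $u\mapsto a(Y(u))$ is $C'$-Lipschitz;*

(iii) *if $x_j\le1$ for all $j>k$, then $Y(u)$ depends only on $x_1,\dots,x_k$, and $Y(u)\le2^{\chi(k)}$. The integer $\chi(k)>k$ does not depend on $n$.*

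*Proof* Let $\mathcal L(Z)=\int_1^Z\sqrt{\lceil\log_2s\rceil}\,ds$. For $Z\le2^n$ this is the arclength of $a$ on $[1,Z]$. The function
$$\pi(u)=\Big(\sum_j\min\{(x_j-1)^+,2^{j^2}\}^2\Big)^{1/2}$$
is 1-Lipschitz. Write $y=y(u)$ and $l=\log_2y$. For $\sqrt l\le j\le l-\sqrt l$, the $j$th minimum is at least $y(1-2^{-\sqrt l})$. As $y\to\infty$, we therefore have, uniformly in $n$ and $u$,
$$\pi(u)\ge(1-o(1))\,y\sqrt l,\qquad\mathcal L(Cy)\le(1+o(1))\,Cy\sqrt l.$$
So there is $\mathcal L_0\ge0$, depending only on $C$ and $C'$, such that $\mathcal L(Cy(u))\le\mathcal L_0+C'\pi(u)$ for all $u$. The function
$$Y(u)=\min\{2^n,\mathcal L^{-1}(\mathcal L_0+C'\pi(u))\}$$
satisfies (i) and (ii). Under the hypothesis of (iii), only the first $k$ terms contribute to $\pi$, and they are bounded independently of $n$. □

*Proof of Theorem 6.2* Put $E=n4^n$.

*The instance for (a).* Take $C=m$ and $C'=\lambda$, and set
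$$\varphi(v,u)=-E\,\frac{\min\{y(v),Y(u)\}}{y(u)}.$$
With $\alpha=y(v)/y(u)$, property (i) gives
$$\varphi(v,u)-\varphi(u,u)\le E\max\{1-\alpha,1-m\}.$$
Along a cycle of length $m$, the ratios $\alpha$ have product 1. If every maximum is attained by its first entry, the sum is nonpositive by the arithmetic–geometric mean inequality. Otherwise one maximum equals $1-m$ and the others are at most 1. So $\varphi$ is skew-symmetric of order $m$.

The function $-EZ/y(u)+\frac12\|a(Z)\|^2$ is nonincreasing on $[1,2^n]$. Hence $R(u)=a(Y(u))$, which is $\lambda$-Lipschitz. The solution is $u^*=a(2^n)$, and $G(0)\le2^{\chi(0)}E$.

*The instance for (b).* Take $C=2.8$ and $C'=3$. Let $h_Y(x)=-mE\log\min\{y(x),Y\}$ for $x\ge0$, and $h_Y(x)=+\infty$ otherwise. With $\tau=1/(50mE)$, define
$$\bar h_Y(x)=\min_{x'}\Big\{h_Y(x')+\frac{\|x-x'\|^2}{2\tau}\Big\},\qquad\varphi(v,u)=\bar h_{Y(u^+)}\Big(\frac{(m-1)u+v}m\Big).$$
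This bifunction is finite, continuous and convex in $v$.

Let $u'$ attain the minimum in $\bar h_{2^n}(u)$, and put $Q(u)=\|u-u'\|^2/(2\tau)$. Since $h_{2^n}$ is $mE$-Lipschitz on the cone, $\|u'-u^+\|\le1/50$. Thus $y(u')\le1.02\,y(u^+)$, and (i) gives $Y(u^+)\ge\min\{2^n,e\,y(u')\}$. In particular, $\varphi(u,u)=\bar h_{2^n}(u)$.

Use $x'=((m-1)u'+v')/m$ in the definition of $\varphi(v,u)$. With $\alpha=y(v')/y(u')$, concavity of $y$ gives
$$\varphi(v,u)-\varphi(u,u)\le mE\max\Big\{-\log\frac{m-1+\alpha}m,\,-1\Big\}+\frac{Q(v)-Q(u)}m.$$
The first entry of the maximum is at most $-\frac1m\log\alpha$, and also at most $\frac1{m-1}$. The two cases considered in (a) again give skew-symmetry of order $m$.

We next verify (2.2). For $s>0$,
$$\operatorname{prox}_{sh_Y}(z)=\max\{z,a(\min\{Z_0,Y\})\}.$$
Here the maximum is taken coordinatewise, and $Z_0$ minimizes the strictly convex function $-smE\log Z+\frac12\|(a(Z)-z)^+\|^2$ on $[1,2^n]$. Moreover [2],
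$$\operatorname{prox}_{s\bar h_Y}=\frac\tau{s+\tau}I+\frac s{s+\tau}\operatorname{prox}_{(s+\tau)h_Y}.\tag{6.1}$$
Changing $Y$ to $Y'$ therefore moves this point by at most $\|a(Y)-a(Y')\|$. A change of variables gives
$$J^\sigma_{\varphi(u)}[z]=z-m\big(I-\operatorname{prox}_{(\sigma/m^2)\bar h_{Y(u^+)}}\big)\Big(\frac{(m-1)u+z}m\Big).$$
Since $I-\operatorname{prox}$ is nonexpansive, (ii) yields (2.2) with $\nu=(m-1)+3m$.

Since $\bar h_Y\ge\bar h_{2^n}$ and $\varphi(u,u)=\bar h_{2^n}(u)$, the minimizer of $\frac1m\bar h_{2^n}+\frac12\|\cdot\|^2$ solves the model problem. By (6.1), it is $u^*=a(2^n)/(1+m\tau)$. Also $G(0)\le m\chi(0)E$.

*Choice of the coordinates.* Put $k_0=0$ and $k_l=\chi(k_{l-1})$, and fix $n\ge\max\{4,2k_N\}$. After query $l$, choose the indices $i_j$ with $k_{l-1}<j\le k_l$ among the unused coordinates on which all queries made so far are at most 1. There are infinitely many such coordinates, because the queries lie in $\ell_2$. After the output is announced, choose the remaining indices in the same way, counting the output as a query.

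Query $l$ then satisfies $x_j\le1$ for all $j>k_{l-1}$. By (iii), its value of $Y$ is already determined and is at most $2^{k_l}$. On the cone, $\min\{y(\cdot),Y\}$ involves only the first $k_l$ indices. In (a), the same holds for the denominator $y(u)=\min\{y(u),Y(u)\}$. Every answer is thus consistent with the final instance.

For $j>k_N$, the output and the solution differ by at least $2^{n-2}$ in coordinate $i_j$. The error is therefore at least $\sqrt{E/32}$. In both cases $G(0)$ is at most $E$ times a constant independent of $N$. Rescaling as in Sect. 5 completes the proof. □

## 7 Relationship to some existing methods and results

- *The method of Bnouhachem and Noor* [4]. Their inequality (2.7) holds for the implicit resolvent, but in general not for the frozen one. Take $T=0$, $g=I$ and $\varphi(v,u)=\langle\Omega u,v\rangle$, where $\Omega$ is the rotation of the plane through a right angle. With the frozen resolvent, their exact iteration is $u^{k+1}=(I-\gamma\rho_k\Omega)u^k$, where $\gamma\in[1,2)$ and $\inf_k\rho_k>0$. It diverges from every nonzero starting point. Theorem 4.1 covers this example.

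- *Contraction results.* Smallness conditions are used for mixed quasi variational inequalities in [14], for moving constraint sets by Nesterov and Scrimali [13], and for alternating best responses by Wang and Li [16]. Beyond the nonexpansive range, general fixed-point problems require exponentially many evaluations [9]. Diakonikolas [7] has identified tractable classes of mildly expansive maps by metric conditions. To our knowledge, the thresholds proved here are new.

- *Lipschitz coupling.* The methods of Antipin [1], Mastroeni [11] and Boţ et al. [5] control mixed differences or partial gradients of the coupling term. Such conditions fail for $\varphi(v,u)=\|v+\nu u\|$ with $\nu>0$. Our method covers this example for every $\nu<2$.

- *Best-response dynamics.* Step (3.4) is the backward Euler discretization of $\dot u=R(u)-u$. Hofbauer and Sorin [10] proved decay of the gap along such dynamics in convex–concave games. See [19,20] for recent work on best responses in monotone and concave games. The distance estimate in Theorem 4.1 is the usual one for proximal steps with enlarged subgradients [15]. The additional ingredient is Lemma 3.3, which makes the enlargement errors summable.

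- *Lower bounds.* The technique of revealing one hidden direction at a time goes back to Nemirovsky and Yudin [12]. Woodworth and Srebro [17] adapted it to randomized methods with proximal oracles. The bounds of Zhang et al. [18] for proximal saddle-point methods concern bilinear coupling, and are logarithmic in the accuracy for strongly monotone problems. Theorem 5.1 gives polynomial bounds for a strongly monotone problem with a fixed Lipschitz constant of $R$.

Three questions are not settled here. We do not know whether $\log^2(1/\varepsilon)$ can be reduced to $\log(1/\varepsilon)$ for $1\le\lambda<2$, or what the exact order is at $\lambda=2$. Also, the sharp thresholds concern condition (A). Under the stronger hypothesis that (2.2) holds for every $\sigma$, Theorems 6.1 and 6.2 only locate the threshold in $[m,4m-1]$, which is $[2,7]$ for ordinary skew-symmetry.
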